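# Compositional Quantifier Elimination for Subformulas That Share Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the conversion of $\exists X.F(X,Y)$, where $F$ is a CNF formula of size $N$, into a quantifier-free CNF formula. Goldberg and Manolios proved that their boundary point method is compositional: it treats subformulas with disjoint variables separately, whatever the branching order. We extend compositionality to subformulas that overlap. Let $\mathit{opt}$ be the number of clauses in a smallest solution.

- Our first solver is randomized and calls a SAT-solver at unit cost. Suppose that $F$ is equivalent to a conjunction of pieces whose shared variables have a tree decomposition with bags of size at most $w$. Then the expected time is polynomial in $N$, $\mathit{opt}$, $2^w$ and the size of the smallest circuits deciding satisfiability of the individual pieces under partial assignments. The solver is not given the pieces. It returns at most $(4|Y|+2)\mathit{opt}$ clauses in expectation.
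- Our second solver is deterministic and makes no SAT calls. On formulas of bounded treewidth it takes time $(\mathit{opt}+2)^{N^{o(1)}}$.

## I. Introduction

The Quantifier Elimination Problem (QEP) takes a CNF formula $F(X,Y)$ and asks for a CNF formula $F^*(Y)$ equivalent to $\exists X.F$. It arises, for instance, whenever a model checker computes a set of reachable states.

Two classical approaches are to resolve the variables of $X$ away one at a time, as the DP procedure does [3], and to enumerate cubes of satisfying assignments [4]. Goldberg and Manolios [1] proposed a third, in which clauses are added in order to eliminate removable boundary points. Their main guarantee, Proposition 10 of [1], concerns formulas $F_1\wedge\dots\wedge F_k$ whose pieces have no common variables. On such a formula their solver *DDS_impl* works on $k$ independent problems under every choice of branching variables.

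This guarantee no longer applies to $F$ once the pieces overlap. For overlapping pieces one cannot bound the work by the sum of the costs of the pieces. A chain of three-variable parity constraints can define a long parity, and then every solution is exponentially large. The appropriate goal is to pay for the pieces, for their interface, and for the *smallest* solution. There are two obstacles. The solver has to choose well among exponentially many implied clauses, and it has to recognize when it has chosen enough.

We make three contributions.

First, we describe a randomized solver *BPS* (Boundary Point Sampling) whose expected time is polynomial in these three costs, with SAT calls counted as single steps (Proposition 2). An interface of width $w$ costs $2^w$. A piece costs the size of a circuit that decides its satisfiability under partial assignments. The pieces may be large, and their conjunction need only be logically equivalent to $F$. Width $0$ is the setting of [1], and there *BPS* separates the pieces completely.

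Second, for bounded treewidth we remove both the randomness and the SAT-solver, at the price of a weaker bound. The solver *BPT* (Boundary Points on a Tree) takes time $(\mathit{opt}+2)^{N^{o(1)}}$ (Proposition 6). In particular, it takes time $2^{N^{o(1)}}$ whenever a solution of polynomial size exists. This is the main technical result of the paper.

Third, we give formulas of treewidth at most 9 that have solutions of linear size, but on which several standard strategies need $2^{\Omega(N)}$ steps (Proposition 7). One of them is to solve a branch of a quantified variable completely, whichever variable is chosen.

Section II fixes terminology. Sections III and IV treat *BPS*, and Sections V and VI treat *BPT*. Section VII contains the lower bounds. Earlier work is discussed in Section VIII, and Section IX concludes. All proofs are collected in the Appendix.

## II. Basic Definitions

*Notation.* The variables of $F$ are partitioned into $X$ and $Y$. The size $N$ of $F$ is its number of clauses plus its number of literal occurrences. We write $\mathit{opt}$, or $\mathit{opt}(F)$, for the least number of clauses in a CNF formula over $Y$ equivalent to $\exists X.F$. The treewidth of $F$ is that of the graph joining two variables when they occur in a common clause.

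**Definition 1.** A **point** over a set of variables is a complete assignment to it. A **cube** is a partial assignment, identified with the set of points extending it. The **clause of a cube** is the clause falsified by exactly those points.

**Definition 2.** A point or cube over $Y$ is **removable** if no assignment satisfying $F$ agrees with it.

By Proposition 1 of [1], a boundary point $(\boldsymbol x,\boldsymbol y)$ is removable in the sense of [1] exactly when $\boldsymbol y$ is removable in our sense. A cube is removable exactly when $F$ implies its clause. So solving QEP means covering the removable points by removable cubes.

**Definition 3.** A **query** $q$ to a formula $H$ gives each variable $z$ a set $q(z)\subseteq\{0,1\}$, encoded by two bits. Put $\mathit{ext}_H(q)=1$ if some assignment satisfying $H$ gives every $z$ a value in $q(z)$, and $\mathit{ext}_H(q)=0$ otherwise. The **cost** $\kappa(H)$ is the number of nodes, inputs included, in a smallest fan-in-two circuit for $\mathit{ext}_H$.

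**Remark 1.** A formula with $m\ge1$ variables has cost $O(m2^m)$. Horn formulas and 2-CNF formulas have polynomial cost. So do formulas equivalent to a BDD or a DNNF of polynomial size [16].

**Definition 4.** Let $F$ be logically equivalent to $F_1\wedge\dots\wedge F_k$, where the pieces $F_i$ use only variables of $F$. A variable is **shared** if it occurs in at least two pieces. Join two shared variables by an edge if some piece contains both. We call $F$ a **composition of width $w$** of the pieces if this graph has a tree decomposition with bags of size at most $w$.

**Example 1.** Pieces with disjoint variables form a composition of width $0$. A formula of treewidth $w$ is a composition of width $w+1$ of its own clauses, whose total cost is $O(N)$.

## III. Description of *BPS*

*BPS* uses two known algorithms. Both are randomized and have access to an NP oracle, which for us is the SAT-solver.

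- **Learning [5].** Given $m$ and $s$, any function of $m$ bits that has a circuit of size at most $s$ can be learned exactly in expected time polynomial in $m$ and $s$. The learner asks equivalence queries: it proposes a circuit and receives either confirmation or an input on which that circuit is wrong.
- **Sampling [6].** Given a satisfiable circuit, one can draw a uniformly random satisfying input in expected polynomial time.

If $F$ is unsatisfiable, *BPS* returns the empty clause. Otherwise it performs three steps.

*1) Splitting.* Delete tautologies. Remove literals from clauses for as long as the shortened clauses remain implied by $F$. Split the resulting formula into connected components. Steps 2 and 3 are run separately on each component $H$, and their results are conjoined.

*2) Recognizing removable cubes.* Learn a circuit $A$ for $\mathit{ext}_H$. The equivalence queries are answered by SAT calls, as explained in Lemma 2.

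*3) Eliminating removable points.* Let $n$ be the number of variables of $Y$ in $H$. Start with an empty CNF formula $G$ and $t=1$. Let $U$ be the set of removable points of $H$ that satisfy the current $G$. Membership in $U$ is decided by a circuit built from $A$ and $G$. While a SAT call shows that $U\ne\emptyset$, perform the following round.

- Draw $12t(n+1)$ independent uniform points of $U$.
- Use $A$ and a SAT call to look for a removable cube containing at least $12(n+1)$ of them, counted with multiplicity.
- If there is such a cube, add its clause to $G$. Otherwise increase $t$ by one.

When $U$ is empty, return $G$.

## IV. Compositionality of *BPS*

The first proposition says that costs add up across an interface, up to a factor depending only on its width.

**Proposition 1.** If $F$ is a composition of width $w$ of $F_1,\dots,F_k$, then
$$\kappa(F)=O\Big(2^w\Big(N+\sum_i\kappa(F_i)\Big)\Big).$$

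**Proposition 2.** Given only $F$ and $X$, *BPS* returns a correct solution. The expected number of its clauses is at most $(4|Y|+2)\mathit{opt}$. With SAT calls at unit cost, the expected running time is bounded by a fixed polynomial in $N$, $\kappa(F)$ and $\mathit{opt}$. Consequently, for every representation of $F$ as a composition of width $w$, the expected time is at most
$$\mathrm{poly}\Big(N,\ \mathit{opt},\ 2^w\sum_i\kappa(F_i)\Big).$$
If $w=0$, every run of Steps 2 and 3 involves the variables of only one piece.

**Remark 2.** Some dependence on the structure of $F$ is necessary unless the polynomial hierarchy collapses. Deciding whether $\exists X.F\equiv1$ is $\Pi_2^p$-complete, and its positive instances have $\mathit{opt}=0$. An always-correct solver with SAT calls and expected time $\mathrm{poly}(N,\mathit{opt})$ would place this problem in $\mathrm{RP}^{\mathrm{NP}}\subseteq\Sigma_2^p$.

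## V. Description of *BPT*

The SAT instances created by *BPS* may have large treewidth even when $F$ does not. We now describe a solver that avoids them.

Fix $w$, and let $F$ have treewidth at most $w$. Constants in $O(\cdot)$ may depend on $w$. We assume that $N$ is sufficiently large, since smaller inputs can be handled by exhaustive search. Put
$$Q=2^{2^{3w+3}},\qquad \delta=\frac1{2Q+3},\qquad d=\lfloor(\log_2N)^\delta\rfloor,\qquad R=\lceil N^{1/d^2}\rceil .$$

### A. The Tree and the Types of Cubes

In polynomial time one can compute a rooted binary tree decomposition of $F$ with $O(N)$ nodes, depth $O(\log N)$ and bags of size at most $3w+3$ [7], [8]. Add a new root with an empty bag. Assign each clause to one node whose bag contains its variables. For each $y\in Y$, attach one new leaf with bag $\{y\}$ to a node whose bag contains $y$. This leaf *carries* $y$.

The tree now has at most $N^2$ nodes and height $D=O(\log N)$. Every node has at most $3w+5$ children. Let $Y_v$ be the set of variables carried in the subtree of $v$. Points and cubes *at $v$* are those over $Y_v$.

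**Definition 5.** Let $c$ be a cube at $v$. Consider the assignments to the variables in the bags of the subtree of $v$ that agree with $c$ and satisfy the clauses assigned in that subtree. The **type** of $c$ is the set of their restrictions to the bag of $v$. The set of types occurring at $v$ is $S_v$.

Clearly $|S_v|\le Q$. A cube at the root is removable exactly when its type is $\emptyset$.

A cube at an inner node is a product of cubes at its children, and their types determine its type. Indeed, a bag assignment belongs to the type exactly when it satisfies the clauses assigned to the node and, for each child, agrees with a member of that child's type on their common variables.

Now keep only the leaves and the nodes whose depth is a multiple of $\lceil D/d\rceil$. Make each kept node other than the root a child of its nearest kept ancestor. The new tree has height at most $d$, and its nodes have at most
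$$B=(3w+5)^{\lceil D/d\rceil}$$
children. From now on we use only this tree. If $v$ has children $u_1,\dots,u_l$, the type of $c_1\times\dots\times c_l$ is a polynomial-time function $\Phi_v(s_1,\dots,s_l)$ of the types $s_i$ of the $c_i$. We write $|v|$ for the number of leaves in the subtree of $v$.

### B. Classes, Budgets and Ranks

The next example shows why it is not enough to record the size of a best cover at each child.

**Example 2.** Suppose that the $m\ge2$ unit vectors of length $m$ must be covered by cubes of the form $y_j=0$. Two cubes are necessary and sufficient. Multiplying such covers over $l$ blocks gives $2^l$ cubes. However, a random $j$ misses a given unit vector with probability only $1/m$. So if $l<m$, the $m$ cubes that use the same $j$ in every block already cover the product.

*BPT* therefore keeps track of miss probabilities. It processes the tree from the leaves upward and computes three things at each node $v$, in this order:

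1. a partition of the points at $v$ into *classes*, each consisting of points of one type;
2. the *admissible budgets* for each $s\in S_v$;
3. a *rank* $r(a,s)\in\{0,1,2,\dots\}\cup\{\infty\}$ for each class $a$ and each $s\in S_v$.

**Definition 6.** At a leaf, each point is its own **class**. At an inner node $v$, a **tuple** $\boldsymbol a=(a_1,\dots,a_l)$ consists of one class of each child. We identify it with the set $a_1\times\dots\times a_l$. For $s\in S_v$ put
$$p(\boldsymbol a,s)=\min\Big\{\sum_i r(a_i,s_i)\ :\ s_i\in S_{u_i},\ \Phi_v(s_1,\dots,s_l)=s\Big\}.$$
Round this value down to a power of $R$, leaving $0$ and $\infty$ unchanged. Two tuples are put in the same class when their points have the same type and their rounded values agree for every $s$. For a class $a$, the common rounded value is denoted by $\bar p(a,s)$.

A class at an inner node is stored as the list of its tuples.

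**Definition 7.** Let $E=\{R^{-j}:0\le j\le3d^2\}$. A **budget** at $v$ is a map $\beta$ from the classes at $v$ to $E$.

At a leaf, $\beta$ is **admissible** for $s$ if some cube of type $s$ contains every class $a$ with $\beta(a)<1$.

At an inner node, a **plan** for $s$ is a sequence $M=(s_i,\beta_i)_{i\le l}$ such that $\Phi_v(s_1,\dots,s_l)=s$ and each $\beta_i$ is admissible for $s_i$ at $u_i$. Its **loss** on a tuple is
$$L(M,\boldsymbol a)=\min\Big\{1,\sum_i\beta_i(a_i)\Big\}.$$
The budget $\beta$ is **admissible** for $s$ if some distribution $\lambda$ on the plans for $s$ satisfies
$$\mathbb E_{M\sim\lambda}\,L(M,\boldsymbol a)\le\beta(a)\quad\text{for every class $a$ and every tuple }\boldsymbol a\subseteq a.\tag{1}$$

Condition (1) is tested by linear programming. By induction, the constant budget $1$ is admissible for every $s\in S_v$. In particular, every type occurring at an inner node has a plan.

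**Definition 8.** The **rank** $r(a,s)$ is $0$ if some budget admissible for $s$ has $\beta(a)<1$. Otherwise it is $\infty$ at a leaf and $\max\{1,\bar p(a,s)\}$ at an inner node.

By induction, finite ranks and finite values of $p$ at $v$ are at most $|v|\le N^2\le R^{2d^2}$. So a node has at most $P$ classes and at most $\Gamma$ pairs $(s,\beta)$, where
$$P=Q(2d^2+3)^Q,\qquad \Gamma=Q(3d^2+1)^P.$$

### C. Generation of Clauses

For each admissible pair $(s,\beta)$, *BPT* builds an explicit distribution $\mu_{s,\beta}$ on cubes of type $s$. At a leaf it takes the single cube of Definition 7.

At an inner node, consider a plan $M=(s_i,\beta_i)_{i\le l}$. For each $i$, divide $[0,1)$ into intervals whose lengths are the probabilities in $\mu_{s_i,\beta_i}$. One uniform number from $[0,1)$ then selects cubes $c_1,\dots,c_l$ simultaneously. Let $\mu_M$ be the distribution of their product. The distribution $\mu_{s,\beta}$ is the mixture of the $\mu_M$ with the weights $\lambda$ from (1).

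**Proposition 3.** Let $\beta$ be admissible for $s$ at a node of height at most $h$. Then $\mu_{s,\beta}$ is supported on at most $(B\Gamma^B)^h$ cubes. For every class $a$ and every point $\boldsymbol y\in a$,
$$\Pr_{c\sim\mu_{s,\beta}}[\boldsymbol y\notin c]\le\beta(a).$$

**Definition 9.** A **base cube** is a cube in the support of some $\mu_{s,\beta}$ at some node. A cube at $v$ is **$t$-assembled** if it is a product of at most $t$ base cubes, taken at nodes of the subtree of $v$ whose own subtrees partition its leaves.

If no class at the root has type $\emptyset$, *BPT* returns the empty CNF formula. Otherwise let $r^*$ be the largest value of $r(a,\emptyset)$ over the root classes $a$ of type $\emptyset$. We will show that $r^*$ is finite. *BPT* lists all $(1+BR^dr^*)$-assembled cubes at the root and returns the clauses of those that have type $\emptyset$.

## VI. Complexity of *BPT*

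The analysis rests on two properties of ranks. Points of small rank are covered by products of few base cubes. Conversely, a class of large rank forces every cover to be large.

**Proposition 4.** If $r(a,s)$ is finite, every point of $a$ lies in a $(1+BR^d\,r(a,s))$-assembled cube of type $s$.

**Proposition 5.** Put $K=(2R\Gamma)^d$. Every class $a$ carries a probability distribution $\nu_a$ such that, for every type $s$ and every cube $c$ of type $s$ at the same node,
$$\nu_a(c)\le\Big(1-\frac1{2K}\Big)^{r(a,s)}.$$
For infinite rank the right-hand side is read as $0$.

The distributions $\nu_a$ are used only in the analysis. *BPT* does not compute them.

**Proposition 6.** For every fixed $w$, *BPT* solves QEP on formulas of treewidth at most $w$, deterministically and without SAT calls. Its running time, and hence the size of its output, is at most $(\mathit{opt}+2)^{T(N)}$, where
$$T(N)=2^{O((\log N)^{1-\delta})}=N^{o(1)}$$
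and $\delta>0$ depends only on $w$.

## VII. Comparison with Other Strategies

Let $H_m$ have quantified variables $x_i,x'_i$ for $0\le i\le m$. Its free variables are $y_i,y'_i$ for $1\le i\le m$ and $z_i$ for $0\le i\le m$. It contains the four-clause encodings of
$$x_i=x_{i-1}\oplus y_i,\qquad x'_i=x'_{i-1}\oplus y'_i\qquad(1\le i\le m),$$
$$x_0=x'_0\oplus x'_m,\qquad x'_0=x_0\oplus x_m,$$
together with the clauses of
$$G_m=\bigwedge_{i=1}^m(\neg z_{i-1}\vee\neg y_i\vee z_i)\wedge(\neg z_{i-1}\vee\neg y'_i\vee z_i).$$

**Proposition 7.** The formula $H_m$ has size $\Theta(m)$, treewidth at most 9, and $\mathit{opt}\le2m$. Nevertheless:

a) for every $x\in X$ and $b\in\{0,1\}$, every CNF formula equivalent to $\exists(X\setminus\{x\}).(H_m)_{x=b}$ has at least $2^{m-1}$ clauses;

b) $\exists X.H_m$ has at least $2^m$ prime implicates;

c) every DNF formula equivalent to $\exists X.H_m$ has at least $2^{\lfloor m/2\rfloor}$ terms.

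Part a) applies to the DP procedure under every elimination order: restrict the formula it holds before its last step. It also applies to every solver that solves QEP completely in a branch $x=b$. The D-sequents of *DDS_impl* assert this at the end of a top-level branch, by Definition 10 and Corollary 1 of [1]. (The appendix of [1] also permits a weaker notion, redundancy modulo local irredundancy. We claim no lower bound for a solver that exploits that notion.) Parts b) and c) apply to solvers that list all prime implicates or enumerate satisfying cubes.

On the same formulas, *BPS* takes expected polynomial time with SAT calls, and *BPT* takes time $2^{m^{o(1)}}$ without them.

## VIII. Background

Removable boundary points and the notion of a compositional QEP-solver come from [1]. The companion paper [2] quantifies compositionality by counting the D-sequents belonging to each piece. Its pieces also have disjoint variables. Our solvers do not use D-sequents.

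For bounded treewidth, the closest result is that of Capelli and Mengel [9]. They eliminate quantifiers in linear time, but their output is a structured d-DNNF circuit and not a CNF formula. Our types are their *shapes*, extended from points to cubes. De Colnet and Marquis [10] list the prime implicants of a decision-DNNF circuit in output-polynomial time. Proposition 7b) shows that a bound in the number of all primes can be exponentially weaker than a bound in $\mathit{opt}$. Wu et al. [11] obtain single-exponential elimination for real arithmetic of bounded treewidth. We know of no earlier oracle-free solver that is subexponential on all bounded-treewidth formulas with polynomial-size CNF solutions.

*BPS* combines known tools. Circuit learning, and the use of self-reducibility to answer its queries, come from Bshouty et al. [5]. Step 3 is a sampled version of greedy covering [15]. Randomized algorithms with an NP oracle have been given for succinct games [13], for a minimization problem related to DNF [14], and for Skolem function synthesis [12]. What Proposition 2 adds is the resulting guarantee for QEP with overlapping pieces.

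In *BPT*, certifying that covers are large by a distribution on points is ordinary covering duality [15]. The new part is the use of budgets and ranks to obtain, from a small number of classes, both these distributions and a matching cover.

## IX. Conclusion

Compositionality does not require disjoint pieces. With SAT calls and randomness, a composition can be solved in expected time polynomial in the input size, the costs of the pieces, $2^w$ and $\mathit{opt}$. Without either resource, bounded treewidth still gives time $(\mathit{opt}+2)^{N^{o(1)}}$.

These results are asymptotic. The constants in *BPT* are very large, and neither solver has been implemented. We leave open whether bounded treewidth allows time polynomial in $N$ and $\mathit{opt}$ without SAT calls, and whether *BPS* can be made deterministic.

## Appendix

### Proofs of Section IV

**Proof of Proposition 1.** We may assume that the decomposition of Definition 4 has at most $N+1$ nodes. The shared variables of $F_i$ form a clique, so they lie in one bag. Assign $F_i$ to that bag.

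Let $q$ be a query. For each $i$ and each assignment $b$ to the shared variables of $F_i$, compute a bit $g_{i,b}$. It is the value of $\mathit{ext}_{F_i}$ on $q$ with $q(z)$ replaced by $q(z)\cap\{b(z)\}$ for each shared $z$. These bits take $O(2^w\sum_i\kappa(F_i))$ gates.

Now $\mathit{ext}_F(q)=1$ exactly when two conditions hold. Every variable outside the pieces must have $q(z)\ne\emptyset$, and some assignment to all the shared variables must select only true bits $g_{i,b}$.

The second condition is evaluated along the decomposition. For each node and each assignment to its bag, take the conjunction of the selected bits of its pieces and of one message from each child. A message is the disjunction of the child's values over the assignments with a given restriction to the intersection of the two bags. This uses $O(2^w)$ gates per node and per piece. ∎

**Lemma 1.** Every prime implicate of a satisfiable conjunction of functions with disjoint sets of variables uses the variables of only one of them.

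*Proof.* Split the implicate $C$ into parts $C_i$ according to these sets, ignoring literals outside all of them. Suppose that no function implies its part. For each $i$, choose an assignment that satisfies the $i$-th function and falsifies $C_i$. Together they extend to an assignment that satisfies the conjunction and falsifies $C$, which is impossible. So some $C_i$ is an implicate, and primality gives $C=C_i$. ∎

**Lemma 2.** Using SAT calls, a circuit for $\mathit{ext}_H$ can be found without error. Every fixed moment of the running time is polynomial in the size of $H$ and $\kappa(H)$.

*Proof.* A circuit $A$ computes $\mathit{ext}_H$ exactly when the following hold for all $q$.

1. If some $q(z)$ is empty, then $A(q)=0$.
2. If every $q(z)$ is a singleton, then $A(q)$ is the value of $H$ at the corresponding point.
3. If $q(z)=\{0,1\}$, then $A(q)=A(q_0)\vee A(q_1)$, where $q_b$ replaces $q(z)$ by $\{b\}$.

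Necessity is clear. Sufficiency follows by induction on the number of two-element sets in $q$.

One SAT call either confirms these conditions or finds a violation. A violation involves at most three inputs of $A$, and $A$ is wrong on at least one of them. Evaluating $\mathit{ext}_H$ on them by SAT calls identifies such an input. This answers an equivalence query.

Run the learner of [5] with $s=1,2,3,\dots$, stopping each run after twice its expected time bound, until a circuit is confirmed. By Markov's inequality, each run with $s\ge\kappa(H)$ succeeds with probability at least $1/2$. So the number of runs beyond $\kappa(H)$ has a geometric tail, which gives the moment bounds. ∎

**Proof of Proposition 2.** The unsatisfiable case is immediate, so let $F$ be satisfiable.

*Splitting.* Step 1 replaces each clause by a prime implicate contained in it, and so preserves equivalence. If $w=0$, Lemma 1 shows that each resulting clause, and hence each component, uses the variables of one piece.

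Let $H_1,H_2,\dots$ be the components. Setting $q(z)=\{0,1\}$ outside $H_j$ turns $\mathit{ext}_F$ into $\mathit{ext}_{H_j}$. Hence $\kappa(H_j)=O(\kappa(F))$.

A smallest solution for $F$ can be taken to consist of prime implicates of $\bigwedge_j\exists X.H_j$. By Lemma 1 it splits into groups, one for each component. Fixing the other variables to satisfying values shows that the $j$-th group is a solution for $H_j$. Hence $\sum_j\mathit{opt}(H_j)\le\mathit{opt}(F)$. It therefore suffices to analyze one component $H$. Write $o=\mathit{opt}(H)$.

*Correctness.* By Lemma 2 the circuit $A$ is correct. Step 3 adds only clauses of removable cubes, and it stops only when every removable point is covered. If $o=0$, it performs no round. Assume $o\ge1$.

*Number of rounds.* The set $U$ is always covered by $o$ removable cubes. So if $t=o$, one of them contains at least $12(n+1)$ sample points, and $t$ is not increased. Thus $t\le o$ throughout.

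Call a round *good* if every cube containing at least $12(n+1)$ sample points contains at least a $1/(2t)$ fraction of $U$. A cube with a smaller fraction contains at most $6(n+1)$ sample points in expectation. By the Chernoff bound it reaches $12(n+1)$ with probability at most $\exp(-2(n+1))$. There are $3^n$ cubes, and $3^n\exp(-2(n+1))<1/2$. So each round is good with probability at least $1/2$, whatever happened before.

A good round either increases $t$ or multiplies $|U|$ by at most $1-1/(2o)$. The first happens at most $o-1$ times. Since $|U|\le2^n$, the second happens at most $2no+1$ times. So there are at most $(2n+1)o$ good rounds, and the expected number of all rounds is at most $(4n+2)o$. Each round adds at most one clause. Summing over the components gives the bound on the output.

*Time.* Given $A$, the expected time of a round is polynomial in $n$, $t$ and the sizes of $A$ and $G$, by [6]. The number of rounds is dominated by a sum of $(2n+1)o$ independent geometric variables of mean 2, so its fixed moments are polynomial. Lemma 2 bounds the moments of the size of $A$. The total expected time is therefore polynomial in $N$, $\kappa(F)$ and $\mathit{opt}$. Proposition 1 gives the bound for compositions. ∎

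### Proofs of Section V

**Proof of Proposition 3.** We use induction on $h$. At a leaf, the claim follows directly from Definition 7.

At an inner node, fix a plan $M$. The common refinement of $l\le B$ partitions of $[0,1)$ into intervals has at most as many intervals as these partitions have in total. So $\mu_M$ is supported on at most $B(B\Gamma^B)^{h-1}$ cubes. There are at most $\Gamma^B$ plans, which gives the bound on the support.

Let $\boldsymbol y$ lie in the tuple $\boldsymbol a\subseteq a$. A product cube misses $\boldsymbol y$ only if some factor misses the corresponding part of $\boldsymbol y$. Under $\mu_M$ the $i$-th factor has distribution $\mu_{s_i,\beta_i}$. By induction and the union bound, which needs no independence, the miss probability is at most $L(M,\boldsymbol a)$. Averaging over $\lambda$ and using (1) completes the proof. ∎

### Proofs of Section VI

Call a quantity *small* if it is at most $2^{O((\log N)/d)}$. Sums and products of boundedly many small quantities are small.

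**Lemma 3.** The quantities $d$, $\log N$, $B$, $R^d$, $\Gamma$ and $K$ are small. In particular, $K\le N/2$ for sufficiently large $N$.

*Proof.* The choice of $d$ gives $d^{2Q+2}\le(\log_2N)/d$. We have $\log B=O(1+(\log N)/d)$ and $R^d\le2^dN^{1/d}$. Since $P=O(d^{2Q})$, we also have $d\log\Gamma=O(d^{2Q+2})$. These estimates cover $d$, $B$, $R^d$, $\Gamma$ and $K=2^dR^d\Gamma^d$. The claim for $\log N$ follows from $(\log_2N)/d\ge(\log_2N)^{1-\delta}$. Finally, $d$ tends to infinity with $N$, so $K=N^{o(1)}$. ∎

**Proof of Proposition 4.** Put $W_0=0$ and $W_h=B+RW_{h-1}$. Since $R\ge2$, we have $W_h\le BR^h$. We show by induction that at height at most $h$, at most $1+W_hr$ base cubes suffice, where $r=r(a,s)$. Let $\boldsymbol y\in a$.

Suppose that $r=0$. Some budget admissible for $s$ has $\beta(a)<1$. By Proposition 3, a cube in the support of $\mu_{s,\beta}$ contains $\boldsymbol y$. This case includes all finite ranks at leaves.

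Suppose that $1\le r<\infty$, and let $\boldsymbol a$ be the tuple containing $\boldsymbol y$. Since $\bar p(a,s)\le r$, the rounding rule gives $p(\boldsymbol a,s)\le Rr$. Choose types $s_i$ attaining the minimum in $p(\boldsymbol a,s)$, and apply the induction hypothesis at each child. The product of the resulting cubes contains $\boldsymbol y$ and has type $s$. The number of base cubes in it is at most
$$\sum_i\big(1+W_{h-1}\,r(a_i,s_i)\big)\le B+W_{h-1}Rr\le W_hr.\qquad∎$$

The next lemma is a converse to Proposition 3. It provides one distribution per class with the following property: if a single cube misses little of these distributions, then a correspondingly low budget is admissible. Put $\rho=\min E$, so that $\rho\le N^{-3}$, and put $K_h=(2R\Gamma)^h$.

**Lemma 4.** There are distributions $\nu_a$, one on each class $a$ at each node, with two properties.

a) At an inner node, $\nu_a$ is a mixture of the products $\nu_{a_1}\times\dots\times\nu_{a_l}$ over tuples $\boldsymbol a\subseteq a$.

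b) If $c$ is a cube of type $s$ at a node $v$ of height at most $h$, then some budget $\beta$ admissible for $s$ satisfies
$$\beta(a)\le K_h\big(1-\nu_a(c)+\rho|v|\big)\quad\text{for all classes $a$ at $v$.}\tag{2}$$

*Proof.* At a leaf, let $\nu_a$ be concentrated on the only point of $a$. Given $c$, put $\beta(a)=\rho$ if $a\subseteq c$, and $\beta(a)=1$ otherwise. This budget is admissible and satisfies (2).

Now let $v$ be an inner node, and assume the lemma at its children.

*Choice of the distributions.* Let $s\in S_v$, and let $\beta$ be a budget that is not admissible for $s$. Consider the finite game in which one player picks a plan $M$ for $s$ and the other picks a tuple $\boldsymbol a$. The payoff to the second player is $L(M,\boldsymbol a)-\beta(a)$, where $a$ is the class of $\boldsymbol a$. Since (1) is infeasible, the value of this game is positive. By the minimax theorem, some distribution $\pi$ on tuples has positive expected payoff against every plan.

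Let $\pi_{s,\beta,a}$ be $\pi$ conditioned on $\boldsymbol a\subseteq a$. If this event has probability zero, or if the pair $(s,\beta)$ is admissible, let $\pi_{s,\beta,a}$ be any distribution on the tuples of $a$. Splitting the expected payoff by classes gives the following statement.

(∗) If $\beta$ is not admissible for $s$, then for every plan $M$ for $s$ some class $a$ satisfies $\mathbb E_{\boldsymbol a\sim\pi_{s,\beta,a}}L(M,\boldsymbol a)>\beta(a)$.

Let $\pi_a$ be the uniform average of $\pi_{s,\beta,a}$ over all pairs $(s,\beta)$ at $v$. There are at most $\Gamma$ such pairs. Define $\nu_a$ by drawing a tuple from $\pi_a$ and then a point from $\nu_{a_1}\times\dots\times\nu_{a_l}$. This gives a).

*Choice of the budget.* Let $c=c_1\times\dots\times c_l$ have type $s$. Let $s_i$ be the type of $c_i$, and let $\beta_i$ be the budget that the induction hypothesis provides for $c_i$. Then $M=(s_i,\beta_i)_{i\le l}$ is a plan for $s$. Put
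$$\ell(a)=\mathbb E_{\boldsymbol a\sim\pi_a}L(M,\boldsymbol a),$$
and let $\beta(a)$ be the least element of $E$ that is at least $\min\{1,\Gamma\ell(a)\}$.

Losses lie in $[0,1]$, and $\pi_{s,\beta,a}$ has weight at least $1/\Gamma$ in $\pi_a$. So for every class $a$,
$$\mathbb E_{\boldsymbol a\sim\pi_{s,\beta,a}}L(M,\boldsymbol a)\le\min\{1,\Gamma\ell(a)\}\le\beta(a).$$
By (∗), $\beta$ is admissible for $s$.

*Proof of (2).* Fix a tuple and put $\xi_i=1-\nu_{a_i}(c_i)$. Then
$$1-\prod_i(1-\xi_i)\ \ge\ 1-\exp\Big(-\sum_i\xi_i\Big)\ \ge\ \frac12\min\Big\{1,\sum_i\xi_i\Big\}.$$
Using the induction hypothesis, $K_{h-1}\ge1$ and $\sum_i|u_i|=|v|$, we get
$$L(M,\boldsymbol a)\le K_{h-1}\Big(\min\Big\{1,\sum_i\xi_i\Big\}+\rho|v|\Big)\le2K_{h-1}\Big(1-\prod_i\nu_{a_i}(c_i)+\rho|v|\Big).$$
Averaging over $\pi_a$ gives
$$\ell(a)\le2K_{h-1}\big(1-\nu_a(c)+\rho|v|\big).$$
Consecutive elements of $E$ differ by a factor of $R$, so $\beta(a)\le\max\{\rho,R\Gamma\ell(a)\}$. Both terms of this maximum are at most the right-hand side of (2). ∎

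**Proof of Proposition 5.** Take the distributions of Lemma 4 and put $\theta=1-1/(2K)$. We use induction on the height. For rank $0$ there is nothing to prove.

At a leaf with $r(a,s)=\infty$, no cube of type $s$ contains $a$. Otherwise the budget equal to $\rho$ on $a$ and to $1$ elsewhere would be admissible. Hence $\nu_a(c)=0$.

At an inner node $v$ with $r(a,s)>0$, every budget admissible for $s$ has $\beta(a)=1$. So (2) and Lemma 3 give
$$1-\nu_a(c)\ge\frac1K-\rho|v|\ge\frac1K-\frac1N\ge\frac1{2K}.$$
Thus $\nu_a(c)\le\theta$.

Next, let $s_i$ be the types of the factors $c_i$ of $c$. For every tuple $\boldsymbol a\subseteq a$, the induction hypothesis gives
$$\prod_i\nu_{a_i}(c_i)\le\theta^{\sum_ir(a_i,s_i)}\le\theta^{p(\boldsymbol a,s)}\le\theta^{\bar p(a,s)}.$$
By Lemma 4a), $\nu_a(c)\le\theta^{\bar p(a,s)}$. The two bounds together give the exponent $\max\{1,\bar p(a,s)\}=r(a,s)$. ∎

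**Proof of Proposition 6.** *Correctness.* The root classes of type $\emptyset$ partition the removable points. If there are none, the empty CNF formula is a solution. Otherwise $\mathit{opt}\ge1$. Let $a$ be such a class. A smallest solution covers $a$ by $\mathit{opt}$ cubes of type $\emptyset$, so one of them has $\nu_a(c)\ge1/\mathit{opt}$. Proposition 5 now gives $r(a,\emptyset)\le2K\ln\mathit{opt}$. Hence
$$r^*\le2K\ln\mathit{opt}.\tag{3}$$
In particular, $r^*$ is finite. By Proposition 4, every removable point lies in a cube whose clause is returned. All these cubes are removable, so the output is a solution.

*Time.* Consider one node. It has at most $Q^B$ sequences of child types, $P^B$ tuples and $\Gamma^B$ plans, and $Q,P\le\Gamma$. Its classes are found by enumeration. Admissibility requires at most $\Gamma$ linear programs. Each has at most $\Gamma^B$ variables, $O(\Gamma^B)$ constraints and coefficients of $O(\log N)$ bits, and is solved in time polynomial in these quantities.

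The probabilities in all the distributions $\mu_{s,\beta}$ have a common denominator, namely the product of the denominators of all the weights $\lambda$ in the tree. So their bit lengths are bounded by the total length of the solutions of the linear programs. By Proposition 3, the number $Z$ of base cubes satisfies
$$Z\le N^2\,\Gamma\,(B\Gamma^B)^d.$$
By Lemma 3, both $Z$ and the time needed to build all the tables and distributions are at most $2^{\sigma}$ for some small $\sigma$.

The last stage examines at most $(Z+1)^t$ sets of base cubes, where $t=1+BR^dr^*$. Each set is processed in time polynomial in $N$ and $t$. By (3) and Lemma 3, $t$ is at most a small quantity times $1+\ln\mathit{opt}$. The total time is therefore at most $(\mathit{opt}+2)^{T}$ with $T$ small. Since $d=\lfloor(\log_2N)^\delta\rfloor$, this means $T=2^{O((\log N)^{1-\delta})}$. ∎
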